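# Rigidity of Brownian Motion Models of Parametric Correlations in Ballistic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion model prescribes the joint distribution of the transmission eigenvalues at two values of an external parameter. We call it *consistent* if, for every number of parameters, these distributions are realized by a single random family of spectra. We consider reversible models with zero-flux boundaries, an arbitrary smooth positive equilibrium density and an arbitrary smooth positive one-body mobility. The fictitious time may be any smooth function of $\delta u^2$ that vanishes at the origin with positive slope. We prove that every consistent model is of Gaussian, Laguerre or Jacobi type, with integer exponents. For the equilibrium distribution of a cavity with $N\ge2$ channels per lead, only Dyson's motion of the $S$-matrix survives. If the fictitious time is proportional to $\delta u^2$, its conductance correlator misses every Lorentzian-squared by more than $1/20$ of the variance. Exactly one consistent model of this cavity has a Lorentzian-squared correlator, and we construct it.

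PACS numbers: 72.10.Bg, 05.40.+j, 05.45.+b

## I. Introduction

Random matrix theory describes a quantum chaotic system at a fixed value of its external parameters. To describe the response to a perturbation $\delta u$, one often lets the levels diffuse as in Dyson's Brownian motion [1] and identifies the fictitious time $\tau$ with $\delta u^2$ [2]. The equilibrium distribution does not determine this motion. One must also choose a mobility, and the answer depends on the choice.

Ballistic cavities are the standard example. Rau [3] and Frahm and Pichard [4] let the $S$-matrix diffuse. This preserves the correct distribution of transmission eigenvalues [5], but the conductance correlator decays exponentially in $\tau$. Macêdo [6] used instead a diffusion of $\Omega$-matrices. Its equilibrium is the Laguerre ensemble, which is not that of the cavity, but its hydrodynamic limit gives the Lorentzian-squared of semiclassical theory [7]. Reference [6] leaves the disagreement unexplained. One would like to know whether some other mobility combines the correct equilibrium with the correct line shape.

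We answer this question by using a constraint that Brownian motion models normally leave unexamined. A cavity can be perturbed in many independent ways, and a universal model should describe every linear combination of them. It then prescribes the joint distribution of the spectra at any two points of a parameter space of any dimension. These prescriptions must be compatible with one another.

Earlier classifications of Brownian motion ensembles start from solvability by orthogonal polynomials [8,9]. Matrix diffusions along a single time axis exist for every $\beta$ [10], and Gaussian matrix fields supply compatible families for the classical ensembles [11]. The compatibility of prescribed two-point data is also studied for scalar random fields [12]. We know of no earlier result that derives the interaction, the confining potential or the mobility from compatibility.

We prove two theorems for the class of models defined in Section II.

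1. Compatibility for every number of parameters leaves only the Gaussian, Laguerre and Jacobi motions, with integer exponents (Theorem 1). Logarithmic repulsion is not assumed. With the mobility of Ref. [6], no equilibrium other than the Laguerre one is possible.
2. For the cavity ensemble with $N\ge2$, only the $S$-matrix motion is possible. With $\tau\propto\delta u^2$, its distance from the Lorentzian-squared is bounded below uniformly in $N$. With a logarithmic time it gives the Lorentzian-squared exactly, and no other compatible model does (Theorem 2).

Two ideas in the proof are borrowed. The Riccati equation for the Hessian along a gradient line, and the appearance of a reflection group, come from isoparametric geometry [13]. Entire functions with real zeros arise as limits of characteristic polynomials, as in Ref. [14]. No theorem from these works is needed.

In Section II we define the models. In Section III we show that a compatible equilibrium density is an entire function with real zeros. In Section IV we prove that it is symmetric about each edge, and obtain the classification. Section V treats the cavity, and Section VI contains our conclusions.

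## II. Brownian Motion Models and Parametric Families

A *model* consists of three ingredients:

- a probability density $W$, smooth and strictly positive on $0<T_1<\dots<T_N<1$;
- a mobility $D(T)$, smooth and strictly positive on $(0,1)$;
- a clock, that is, a smooth function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi'(0)>0$.

The Fokker-Planck equation is
$$
\frac{\partial \mathcal P}{\partial\tau}=\sum_i\frac{\partial}{\partial T_i}\Big[D(T_i)\,W\,\frac{\partial}{\partial T_i}\frac{\mathcal P}{W}\Big],\qquad \tau=\psi(\delta u^2). \tag{1}
$$
A constant factor can be moved from $D$ to $\psi$, and we identify models that differ only in this way.

The cavity with $N$ channels in each of two ideal leads has [5]
$$
W_{\rm cav}\propto\prod_{i<j}|T_i-T_j|^\beta\prod_iT_i^{\beta/2-1},\qquad \beta=1,2,4. \tag{2}
$$
The $S$-matrix motion has this equilibrium and $D\propto T(1-T)$. The model of Ref. [6] has constant mobility in $\nu$, where $T=1/(1+\nu^2)$, so that $D\propto T^3(1-T)$.

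It is convenient to use the variable $x=\pm\int dT/\sqrt{D}$, which ranges over an open interval $I$. The ordered levels fill the chamber
$$
\mathcal C=\{x\in I^N: x_1<\dots<x_N\}.
$$
Let $p$ be their equilibrium density, $\ell=\ln p$, and $(g,f)=\int_{\mathcal C}\bar gf\,p$. The generator is
$$
\mathcal L=\sum_i\big(\partial_i^2+(\partial_i\ell)\,\partial_i\big). \tag{3}
$$
We impose zero flux at the boundary. Precisely, $-\mathcal L$ is the self-adjoint operator of the closure of the form $\int_{\mathcal C}\sum_i|\partial_if|^2p$, defined initially on restrictions of $C_c^\infty(\mathbb R^N)$.

**Definition.** A model is *consistent* if for every $d$ there are random points $X(u)\in\mathcal C$, $u\in\mathbb R^d$, such that for all $f,g\in L^2(p)$
$$
E\big[\,\overline{g(X(u'))}\,f(X(u))\big]=\big(g,\,e^{\psi(|u-u'|^2)\mathcal L}f\big). \tag{4}
$$

Nothing is assumed about three or more parameter values, and no underlying matrix is postulated. The model of Ref. [6] with $\beta=2$, $\alpha=0$ is consistent. To see this, take the singular values of a square matrix of independent complex Gaussian fields with covariance $e^{-c|u-u'|^2}$.

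From here to the end of Section IV we assume consistency. After rescaling $u$ we have $\psi(s)=s/2+\psi_2s^2+\cdots$.

We may take $X$ to be stationary. Indeed, after one-point compactification of $\mathcal C$, the laws satisfying (4) form a nonempty compact convex set. The translations of $\mathbb R^d$ act on it, and the Markov-Kakutani theorem gives a fixed point.

Let $\mathcal B$ be the set of bounded functions in the domain of every power of $\mathcal L$. It contains $C_c^\infty(\mathcal C)$. For $f\in\mathcal B$, write $\hat f(u)=f(X(u))$. The covariance (4) is smooth, so $\hat f$ has mean-square derivatives of all orders. By Sobolev embedding it has a smooth version, which we always use.

For a multi-index $\mu\ne0$ and an even $q$, apply the Gagliardo-Nirenberg inequality [15] on the unit cube in the coordinates that occur in $\mu$:
$$
\|\partial^\mu\hat f\|_{L^q}^q\le C\,\|f\|_\infty^{q-2}\,\|\hat f\|_{H^n}^2,\qquad n=|\mu|q/2 .
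$$
Taking expectations and using stationarity gives
$$
E|\partial^\mu\hat f|^q\le C(f,|\mu|,q),\qquad\text{uniformly in }d. \tag{5}
$$

Now let $f,g\in\mathcal B$ and take $d=1$. By (5), $\hat f\hat g$ has mean-square derivatives of all orders. Its covariance $\int e^{-\lambda\psi(u^2)}d\sigma(\lambda)$ is therefore smooth in $u$, where $\sigma$ is the spectral measure of $fg$ for $-\mathcal L$. A smooth even function of $u$ is a smooth function of $u^2$ [16]. Since $\psi'(0)>0$, the Laplace transform of $\sigma$ is smooth up to the origin, and all moments of $\sigma$ are finite. Thus
$$
f,g\in\mathcal B\quad\Longrightarrow\quad fg\in\mathcal B. \tag{6}
$$

## III. Zeros of the Equilibrium Density

We now let $d\to\infty$. In this limit the gradients of the levels become orthonormal, and the density $p$ can be compared with the Jacobian of their gradient flow. That Jacobian is the characteristic polynomial of a symmetric matrix, so its zeros are real.

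### A. The limit of many parameters

Put $\nabla=d^{-1/2}(\partial/\partial u_1,\dots,\partial/\partial u_d)$ and $\triangle=\nabla\cdot\nabla$. Take products of the tensors $\nabla^j\hat f$, with $j\ge0$ and $f\in C_c^\infty(\mathcal C)$, and contract all indices in pairs. Let $\mathcal A$ be the span of these expressions and the constants, with coefficients independent of $d$.

Each contraction is an average over an index. By (5) and Hölder's inequality, every element of $\mathcal A$ has all moments bounded uniformly in $d$.

Fix a free ultrafilter on the integers $d$, and write $\mathbf E$ for the limit of $E$ along it. Write $A\approx B$ if $\mathbf E|A-B|^2=0$. Stationarity allows integration by parts under $E$, which gives
$$
E|\nabla^2A|^2=E|\triangle A|^2=E[\bar A\,\triangle^2A].
$$
Also $2\nabla A\cdot\nabla B=\triangle(AB)-A\triangle B-B\triangle A$. The Schwarz inequality now shows that, for $A,B\in\mathcal A$,
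$$
A\approx0\quad\Longrightarrow\quad AB\approx0,\quad \triangle A\approx0,\quad\nabla A\cdot\nabla B\approx0,\quad\mathbf E|\nabla^2A|^2=0. \tag{7}
$$

For a smooth function $c$,
$$
\triangle^jc(|u|^2)\big|_{u=0}=2^jc^{(j)}(0)\prod_{i=0}^{j-1}(1+2i/d).
$$
Hence (4) gives, for $f,g\in C_c^\infty(\mathcal C)$,
$$
\mathbf E\big[\,\overline{\hat g}\;e^{s\triangle/2}\hat f\,\big]=\big(g,e^{\psi(s)\mathcal L}f\big). \tag{8}
$$
Here and in the next subsection, identities in $s$, $t$, $t'$ are identities of formal power series.

We work in a ball $U$ whose closure lies in $\mathcal C$. Choose real $\zeta_i\in C_c^\infty(\mathcal C)$ equal to $x_i$ on $U$, and put $Y_i=\hat\zeta_i$. Call $A$ *local* if $A=\hat\rho A$ for some $\rho\in C_c^\infty(U)$. Examples are $\hat\chi$ with $\chi\in C_c^\infty(U)$, and any product containing a derivative of a local element.

Identities such as $\rho\,(g-g\circ\zeta)=0$ pass to the smooth versions. Near the support of a local element we therefore have $\hat g=g(Y)$, and the chain rule applies.

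### B. Transport along a gradient line

Fix a unit vector $\xi\in\mathbb R^N$ and define
$$
h=\xi\cdot Y,\qquad H=\nabla^2h,\qquad \Sigma=|\nabla h|^2-1,\qquad V=\nabla h\cdot\nabla,
$$
$$
\mathcal K=V+\tfrac12\triangle h,\qquad\mathcal K_0=\partial_\xi+\tfrac12\partial_\xi\ell .
$$
The operator $\mathcal K$ is skew-symmetric under $E$, and $\mathcal K_0$ is skew-symmetric on $C_c^\infty(U)\subset L^2(p)$.

For real $\chi,\chi'\in C_c^\infty(U)$ and real $k$, insert $f=\chi e^{ik\xi\cdot x}$ and $g=\chi'e^{ik\xi\cdot x}$ into (8), and multiply by $e^{sk^2/2}$. The result is
$$
\mathbf E\big[\hat\chi'\,e^{s(\triangle+2ik\mathcal K-k^2\Sigma)/2}\hat\chi\big]
=\big(\chi',\,e^{\psi(s)(\mathcal L+2ik\mathcal K_0)-(\psi(s)-s/2)k^2}\chi\big). \tag{9}
$$
On the right, the coefficient of $s^j$ is a polynomial in $k$ of degree at most $j$. On the left, for $\chi'=\chi$, the coefficient of $s^2k^4$ is $\frac18\mathbf E[\Sigma^2\hat\chi^2]$. It must vanish. Thus
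$$
\Sigma A\approx0\quad\text{for every local }A. \tag{10}
$$

By (7) and (10) we may drop $\Sigma$ from (9). Comparing the coefficients of $s^jk^j$, and writing $t=iks$, we obtain
$$
\mathbf E\big[\hat\chi'\,e^{t\mathcal K}\hat\chi\big]=e^{\psi_2t^2}\big(\chi',e^{t\mathcal K_0}\chi\big). \tag{11}
$$

We next evaluate both exponentials. Equation (10) holds for every $\xi$. By polarization, $\nabla Y_i\cdot\nabla Y_j\approx\delta_{ij}$ after multiplication by a local element. The chain rule then gives
$$
V\hat\chi\approx\widehat{\partial_\xi\chi}.
$$

Differentiating $\Sigma$ twice gives the Riccati equation $VH+H^2=\frac12\nabla^2\Sigma$. Hence
$$
V\,{\rm tr}H^j+j\,{\rm tr}H^{j+1}=\tfrac j2\,{\rm tr}\big(H^{j-1}\nabla^2\Sigma\big).
$$
Multiply this by a local element. We may then replace $\Sigma$ by $\Sigma\hat\rho\approx0$, for a suitable cutoff $\rho$. By (7) the right side is $\approx0$. For $j=1$ this uses $\triangle(\Sigma\hat\rho)\approx0$, and for $j\ge2$ it uses $\mathbf E|\nabla^2(\Sigma\hat\rho)|^2=0$.

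Put
$$
J(t)=\det(1+tH)=\exp\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,t^j\,{\rm tr}H^j .
$$
The last relation says that $\partial_t\sqrt J\approx\mathcal K\sqrt J$, again after multiplication by a local element. Therefore
$$
\Psi(t)=\sqrt{J(t)}\,\sum_{j\ge0}\frac{t^j}{j!}\,\widehat{\partial_\xi^j\chi}
$$
satisfies $\partial_t\Psi\approx\mathcal K\Psi$ and $\Psi(0)=\hat\chi$. By (7), $\Psi\approx e^{t\mathcal K}\hat\chi$.

Let $R_x(t)$ be the Taylor series of $p(x+t\xi)/p(x)$. Then $e^{t\mathcal K_0}\chi$ is the Taylor series of $\chi(x+t\xi)$ multiplied by $\sqrt{R_x(t)}$. We have shown that
$$
e^{t\mathcal K}\hat\chi\approx\kappa(t)\,\widehat{e^{t\mathcal K_0}\chi},\qquad \kappa(t)=\sqrt{J(t)/R_X(t)},\qquad\kappa(0)=1. \tag{12}
$$

Skew-symmetry and (11) give
$$
\mathbf E\big[(e^{t\mathcal K}\hat\chi)(e^{t'\mathcal K}\hat\chi')\big]=e^{\psi_2(t-t')^2}\big(e^{t'\mathcal K_0}\chi',e^{t\mathcal K_0}\chi\big).
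$$
By linearity we may replace $\chi$ by $e^{-t\mathcal K_0}\chi$ and $\chi'$ by $e^{-t'\mathcal K_0}\chi'$. With (12), this yields
$$
\mathbf E\big[\kappa(t)\kappa(t')\,\hat\chi\hat\chi'\big]=e^{\psi_2(t-t')^2}(\chi',\chi). \tag{13}
$$

### C. Continuation to the complex plane

Along the ultrafilter, $(X(0),{\rm tr}H,{\rm tr}H^2,\dots)$ converges in law to a random sequence $(x,\sigma_1,\sigma_2,\dots)$. The uniform moment bounds let us pass to the limit in (13).

Since $H$ is real symmetric and $|(1+z)e^{-z}|\le e^{|z|^2/2}$, each polynomial $J$ has only real zeros and satisfies
$$
|J(t)|\le\exp\big(|t|\,|{\rm tr}H|+\tfrac12|t|^2\,{\rm tr}H^2\big),\qquad t\in\mathbb C. \tag{14}
$$
By the theorems of Montel and Hurwitz, these properties survive convergence of the traces. The limiting series $J$ is thus almost surely an entire function with only real zeros. It obeys (14) with $\sigma_1,\sigma_2$ in place of the traces.

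Condition on $x$ and write $\kappa=\sum_j\kappa_jt^j$. For almost every $x\in U$, Eq. (13) says
$$
E[\kappa(t)\kappa(t')\mid x]=e^{\psi_2(t-t')^2}.
$$
In particular,
$$
E[\kappa_j^2\mid x]\le(4|\psi_2|)^j/j!\,.
$$
So $\kappa$ is almost surely entire. Setting $t'=0$ gives $E[\kappa(t)\mid x]=e^{\psi_2t^2}$ for every complex $t$.

The nonrandom series $R_x=J/\kappa^2$ therefore represents a meromorphic function. A pole at $t_0$ would force $\kappa(t_0)=0$ almost surely, contradicting $e^{\psi_2t_0^2}\neq0$. Hence $R_x$ is entire. Its zeros are zeros of $J$, so they are real.

We also need a uniform bound. With $c=8|\psi_2|+1$, the sum $\sum_jj!\,c^{-j}\kappa_j^2$ has conditional mean at most $2$. Choose a sample for which it is at most $2$. Then $|\kappa(t)|\le\sqrt2\,e^{c|t|^2/2}$. Moreover,
$$
\sigma_1=\partial_\xi\ell+2\kappa_1,\qquad\sigma_2=-\partial_\xi^2\ell-4\kappa_2+2\kappa_1^2
$$
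are bounded by constants depending only on $U$ and the model.

Because $\kappa(0)=1$, Jensen's inequality bounds the mean of $\ln^-|\kappa|$ on a circle by that of $\ln^+|\kappa|$. Together with (14), this bounds the mean of $\ln^+|R_x|$ on the circle of radius $2|t|$. Subharmonicity then gives
$$
|R_x(t)|\le e^{C(1+|t|^2)}, \tag{15}
$$
with $C$ independent of $\xi$ and of $x\in U$.

Cauchy's estimates yield
$$
\frac{|\partial_\xi^jp(x)|}{j!}\le p(x)\,e^{C(1+r^2)}\,r^{-j}\qquad\text{for all }r>0.
$$
By continuity this holds at every $x\in U$. By polarization, corresponding bounds hold for all mixed derivatives. So $p$ is real analytic, and its Taylor series converges on all of $\mathbb C^N$. Hurwitz's theorem extends the statement about zeros to every $x\in U$. Since $U$ was arbitrary and $\mathcal C$ is connected, we have proved the main result of this section.

**Proposition 1.** *The density $p$ of a consistent model is the restriction of an entire function $P$. For every $x\in\mathcal C$ and real $\xi$, the function $t\mapsto P(x+t\xi)$ has order at most two and only real zeros.*

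## IV. Reflection Symmetry at the Edges

Proposition 1 still allows many densities, such as Dyson's gas between two reflecting plates. These are excluded by the product rule (6).

### A. Behaviour at a wall

The walls of $\mathcal C$ lie in the hyperplanes $x_i=x_{i+1}$ and in the hyperplanes where a level reaches a finite end of $I$. Take orthonormal coordinates $(t,y)$ in which a given wall is $t=0$, with $t>0$ inside.

Let $m\ge0$ be the generic order of vanishing of $P$ on this wall. Near a generic point of the wall, which we take as origin,
$$
P=t^me^{\lambda(t,y)},\qquad \mathcal L=\partial_t^2+\frac mt\partial_t+\sum_a\partial_{y_a}^2+\lambda_t\,\partial_t+\sum_a\lambda_{y_a}\partial_{y_a},
$$
with $\lambda$ analytic. We shall show that $\lambda$ is even in $t$.

Let $\mathcal S$ be the functions smooth on $t\ge0$ and compactly supported in a small neighbourhood of the origin. For $g\in\mathcal S$, write $\sum_j g_j(y)t^j$ for its Taylor series. If $g_1=0$, then $\mathcal Lg\in\mathcal S$. Put
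$$
\mathcal D=\{g\in\mathcal S:(\mathcal L^jg)_1=0\text{ for all }j\ge0\}.
$$

We claim that $\mathcal D=\mathcal S\cap\mathcal B$. Integration by parts gives $\mathcal D\subset\mathcal B$. For the converse it suffices, by induction, to show that $g\in\mathcal S\cap\mathcal B$ has $g_1=0$.

- If $m=0$, this is the Neumann condition obeyed by functions in the domain of $\mathcal L$.
- If $m\ge1$, take $j=\lceil m/2\rceil$. Then $\mathcal L^jg=t^{1-2j}G$, where $G$ is smooth and
$$
G(0,y)=g_1(y)\prod_{i=0}^{j-1}(1-2i)(m-2i).
$$
The product is nonzero, and $\int_0t^{m-4j}dt$ diverges. Since $\mathcal L^jg$ has finite energy, $g_1=0$.

By (6), $\mathcal D$ is closed under products. It is also closed under $\mathcal L$. Therefore
$$
f\in\mathcal D\text{ real}\quad\Longrightarrow\quad|{\rm grad}f|^2=\tfrac12\mathcal L(f^2)-f\mathcal Lf\in\mathcal D. \tag{16}
$$

Suppose that $\lambda=\sum_j\lambda_j(y)t^j$ is not even, and let $r$ be the least odd integer with $\lambda_r\not\equiv0$. For $g\in\mathcal D$,
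$$
(\mathcal Lg)_n=(n+2)(n+1+m)\,g_{n+2}+\sum_a\partial_{y_a}^2g_n+\sum_{i+j=n+2}ij\,\lambda_ig_j+\sum_{i+j=n}{\rm grad}\,\lambda_i\cdot{\rm grad}\,g_j .
$$
Assume that the odd coefficients up to an odd order $n\le r$ vanish throughout $\mathcal D$. This is true for $n=1$. Then the left side is zero. If $n<r$, the formula gives $g_{n+2}=0$, and the induction continues. At $n=r$ it gives
$$
(r+2)(r+1+m)\,g_{r+2}=-2r\lambda_r\,g_2-{\rm grad}\,\lambda_r\cdot{\rm grad}\,g_0 . \tag{17}
$$

There is a real $f\in\mathcal D$ with $f_0=0$ and with $f_2=1$ near $y=0$. To construct it, take $f_2$ to be a cutoff and all other even coefficients zero. The condition $(\mathcal L^jf)_1=0$ determines $f_{2j+1}$ from lower coefficients, because $f_{2j+1}$ enters with the factor $\prod_{i=1}^j(2i+1)(2i+m)>0$. Borel's lemma supplies a function with this Taylor series.

Let $g=|{\rm grad}f|^2$, which belongs to $\mathcal D$ by (16). Near $y=0$,
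$$
g_0=0,\qquad g_2=4,\qquad g_{r+2}=4(r+2)f_{r+2}.
$$
Applying (17) to $g-4f$ gives $(r+1)f_{r+2}=0$. Applying it to $f$ then gives $\lambda_r=0$ near $y=0$. This contradicts the analyticity of $\lambda_r$.

Thus $\lambda$ is even. By analytic continuation, reflection in any wall of $\mathcal C$ maps $P$ to $\pm P$.

### B. The three ensembles

After an affine change of $x$, the interval $I$ is $\mathbb R$, $(0,\infty)$ or $(0,\pi/2)$. In these three cases let
$$
z(x)=x,\quad x^2,\quad\sin^2x,\qquad\text{and}\qquad \omega(x)=1,\quad x^m,\quad\sin^mx\,\cos^{m'}x,
$$
respectively. Here $m$ and $m'$ are the orders of $P$ on the end walls.

Let $\mathcal G$ be the group generated by the reflections in the walls. It consists, respectively, of the permutations, the signed permutations, and the signed permutations combined with translations in $\pi\mathbb Z^N$. The images of $\mathcal C$ under $\mathcal G$ fill the complement of the mirrors. Since $P>0$ on $\mathcal C$, all real zeros of $P$ lie on mirrors.

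The walls $x_i=x_{i+1}$ are equivalent under $\mathcal G$, so $P$ vanishes on them to a common order $\beta$. Define
$$
P_0=\prod_{i<j}\big(z(x_j)-z(x_i)\big)^\beta\prod_i\omega(x_i).
$$
This is a product of real linear forms, or of sines of real affine forms. It is invariant up to sign under $\mathcal G$. It has the same generic order as $P$ on every wall, and hence on every mirror.

Almost every real line through a given point of $\mathcal C$ crosses the mirrors transversally at generic points. On its complexification, $P$ and $P_0$ have the same zeros with the same multiplicities, by Proposition 1. Their quotient is entire, has no zeros, and has order at most two. By Hadamard's theorem it is the exponential of a quadratic polynomial.

All third derivatives of $\ln(p/P_0)$ therefore vanish. So $p=P_0e^Q$, where $Q$ is a polynomial of degree at most two, invariant under $\mathcal G$. In the first case $Q$ is symmetric, and normalizability lets us remove its linear term by a shift of $x$. In the second case $Q$ is a constant plus a multiple of $\sum_i x_i^2$. In the third it is constant. This proves the classification.

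**Theorem 1.** *If a model is consistent, then after an affine change of $x$ one of the following holds, with non-negative integers $\beta,m,m'$ and real constants $c,c'$:*
$$
\begin{aligned}
&{\rm(G)}\quad I=\mathbb R,&& p\propto\prod_{i<j}(x_j-x_i)^\beta\,\exp\Big[-c\sum_ix_i^2-c'\Big(\sum_ix_i\Big)^2\Big];\\
&{\rm(L)}\quad I=(0,\infty),&& p\propto\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_ix_i^m\,e^{-cx_i^2};\\
&{\rm(J)}\quad I=(0,\pi/2),&& p\propto\prod_{i<j}(\sin^2x_j-\sin^2x_i)^\beta\prod_i\sin^mx_i\,\cos^{m'}x_i .
\end{aligned}
$$

With the mobility of Ref. [6] we have $x\propto\nu$, and only case (L) is available. This is the Laguerre ensemble of that paper, with $m=\beta\alpha+1$. The confining potential drops out of the leading static fluctuations, as is used in Ref. [6]. It cannot, however, be changed without destroying the consistency of the dynamics.

## V. The Conductance Correlator

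### A. The mobility of a cavity

Let $N\ge2$, and consider a consistent model with
$$
W\propto\prod_{i<j}|T_i-T_j|^\beta\prod_iw(T_i),\qquad\beta>0.
$$
Write $T=\phi(x)$. Letting two levels collide shows that this $\beta$ is the exponent in Theorem 1. Applying $\partial_1\partial_2$ to $\ln p$ gives
$$
\frac{\phi'(x_1)\phi'(x_2)}{(\phi(x_1)-\phi(x_2))^2}=\frac{z'(x_1)z'(x_2)}{(z(x_1)-z(x_2))^2}+c_0,
$$
where $c_0=0$ except possibly in case (G). In that case the left side is integrable as $x_1\to-\infty$, so again $c_0=0$.

Integrating in $x_1$ shows that $\phi$ is a fractional linear function of $z$. No such function maps $\mathbb R$ onto $(0,1)$, which excludes (G). Two possibilities remain.

In case (L), up to the exchange $T\leftrightarrow1-T$ and a rescaling of $x$, we have $T=1/(1+x^2)$. This is the model of Ref. [6]. The weight $w$ contains a factor $e^{-c/T}$ with $c>0$.

In case (J), choosing $x$ to increase with $T$, we have $z=(1+b)T/(1+bT)$ with $b>-1$. Then
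$$
D\propto T(1-T)(1+bT)^2,
$$
$$
w\propto T^{(m-1)/2}(1-T)^{(m'-1)/2}(1+bT)^{-\beta(N-1)-(m+m')/2-1}.
$$

The cavity weight $w=T^{\beta/2-1}$ occurs only in case (J) with $b=0$. Hence
$$
W=W_{\rm cav}\quad\Longrightarrow\quad D\propto T(1-T). \tag{18}
$$

### B. Construction of a consistent family

Conversely, let $\psi$ be a clock that is a Bernstein function, meaning that $\psi'$ is completely monotone. By Schoenberg's theorem [17] there is a map $a:\mathbb R^d\to\ell^2$ with
$$
|a(u)-a(u')|^2=\psi(|u-u'|^2).
$$
Let $n=2N$, or $n=4N$ when $\beta=4$. Take independent Brownian motions $B_k$ in the Lie algebra of $U(n)$, for an invariant inner product. Put $B^u=\sum_ka_k(u)B_k$, and solve the Stratonovich equation
$$
dG^u=dB^u\,G^u,\qquad G^u_0=1.
$$

The ratio $M=(G^u)^{-1}G^{u'}$ satisfies $dM=d\tilde B\,M$, where
$$
d\tilde B=(G^u)^{-1}\,d(B^{u'}-B^u)\,G^u.
$$
The Itô correction in $\tilde B$ is proportional to $\sum_a[e_a,e_a]=0$, the sum running over an orthonormal basis. By Lévy's theorem, $\tilde B$ is a Brownian motion with variance $\psi(|u-u'|^2)$ per unit time.

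Take an independent Haar matrix $O_0$ and put $O(u)=O_0G^u_1$. Any two of these matrices are then distributed as a stationary Brownian motion on $U(n)$ at time separation $\psi(|u-u'|^2)$.

Set $S=O$ for $\beta=2$, $S=O^{\mathsf T}O$ for $\beta=1$, and $S=O^RO$ for $\beta=4$, where $O^R$ is the quaternion dual. Each pair $(S(u),S(u'))$ then follows Dyson's motion on the corresponding circular ensemble.

Under that motion the transmission eigenvalues obey (1) with $W=W_{\rm cav}$ and $D\propto T(1-T)$ [3,4]. We scale the inner product so that $D=T(1-T)$. The boundary conditions are those of Section II. Indeed, symmetric polynomials in the $T_i$ are smooth functions of $S$, carry zero flux, are dense in $L^2$, and are mapped by the generator to polynomials of no higher degree. Thus (4) holds.

### C. The line shape

For $D=T(1-T)$ the generator is
$$
\mathcal L=\sum_i\Big[T_i(1-T_i)\,\partial_{T_i}^2+\Big(\frac\beta2-\Big(1+\frac\beta2\Big)T_i+\beta\sum_{j\ne i}\frac{T_i(1-T_i)}{T_i-T_j}\Big)\partial_{T_i}\Big].
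$$
The conductance $g=\sum_iT_i$ satisfies $\mathcal Lg=\beta N^2/2-\Lambda g$, with $\Lambda=1+\beta(N-\frac12)$. Its correlator is therefore
$$
F(\delta u)={\rm var}(g)\,e^{-\Lambda\psi(\delta u^2)}. \tag{19}
$$

Put $s=\delta u^2/\mathcal E_c^2$, where $\mathcal E_c>0$ is arbitrary. Suppose first that $\psi$ is linear, and let $y$ be the value of $F/F(0)$ at $s=1/2$. Its value at $s=5/2$ is then $y^5$. The Lorentzian-squared $(1+s)^{-2}$ takes the values $4/9$ and $4/49$ at these two points.

- If $y\ge0.495$, then $y-4/9>1/20$.
- If $y\le0.495$, then $4/49-y^5>1/20$.

On the other hand, (19) equals ${\rm var}(g)(1+s)^{-2}$ exactly when $\Lambda\psi=2\ln(1+s)$. This clock is a Bernstein function, so Section V.B applies. Combining these facts with (18) gives our second result.

**Theorem 2.** *Let $N\ge2$, $\beta\in\{1,2,4\}$ and $W=W_{\rm cav}$.*

*(a) Every consistent model has $D\propto T(1-T)$, whatever its clock. This mobility is consistent with every Bernstein clock.*

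*(b) Every consistent model with $\tau\propto\delta u^2$ satisfies, for every $\mathcal E_c>0$,*
$$
\sup_{\delta u}\left|\frac{F(\delta u)}{F(0)}-\frac1{(1+\delta u^2/\mathcal E_c^2)^2}\right|>\frac1{20}.
$$

*(c) For each $\mathcal E_c>0$, exactly one consistent model has $F(\delta u)=F(0)(1+\delta u^2/\mathcal E_c^2)^{-2}$. It is*
$$
D=T(1-T),\qquad\tau=\frac{2}{1+\beta(N-\frac12)}\,\ln\Big(1+\frac{\delta u^2}{\mathcal E_c^2}\Big). \tag{20}
$$

A nonlinear rescaling of the fictitious time was already discussed by Frahm and Pichard [4]. What is new in (c) is that this model is realized by a family of $S$-matrices in any number of parameters, and that it is the only consistent one.

The condition $N\ge2$ is needed in (a). For $N=1$ and $\beta=2$ the transmission is uniform on $(0,1)$, and a constant mobility is also consistent. It is realized by a triangle wave whose argument is a Gaussian field plus a uniform phase.

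Uniqueness also limits the formula of Ref. [6] for general linear statistics. Take $\beta=2$ and the shot noise $\sum_iT_i(1-T_i)$. That formula gives the normalized correlator
$$
2(1+s)^{-2}-4(1+s)^{-3}+3(1+s)^{-4}. \tag{21}
$$
On symmetric polynomials of degree at most two, $-\mathcal L$ is triangular in the Schur basis, with eigenvalues $0$, $2N$ and $4N\pm2$. The eigenfunction $g-N/2$ is odd under $T\to1-T$, whereas the shot noise is even. In the model (20), the normalized shot noise correlator is therefore a convex combination of $(1+s)^{-4\pm2/N}$.

At $s=3$ this is at most $4/256$, while (21) equals $19/256$. So for $\beta=2$ and $N\ge2$, no consistent model of the cavity reproduces both the conductance and the shot noise correlators given by the formula of Ref. [6].

## VI. Summary and Conclusions

We have asked which Brownian motion models can describe a spectrum depending on arbitrarily many parameters. Among reversible models with smooth positive equilibrium, one-body mobility, zero-flux boundaries and a smooth clock, only the three classical families can. The argument produces the logarithmic repulsion, the confining potential and the integrality of the exponents from the two-point distributions alone.

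This accounts, within that class, for the disagreement left open in Ref. [6]. With $\tau\propto\delta u^2$ and $N\ge2$, a consistent model cannot have both the equilibrium of the cavity and a Lorentzian-squared conductance correlator. The $\Omega$-matrix model gives up the first and the $S$-matrix model gives up the second. The only way to keep both is to retain the $S$-matrix mobility and adopt the clock (20).

Our results concern exact consistency at fixed $N$. We have not bounded the number of parameters needed to expose an inconsistent model, nor decided which integer exponents in Theorem 1 occur. We have not treated mobilities that depend on several levels, or models that become consistent only as $N\to\infty$. Nor do we claim that (20) agrees with a microscopic Hamiltonian at finite $N$.
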